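# VARIATIONAL INEQUALITIES GOVERNED BY PSEUDOMONOTONE VECTOR FIELDS ON INFINITE DIMENSIONAL HADAMARD MANIFOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which parts of the theory of pseudomonotone variational inequalities on Hadamard manifolds depend on finite dimension. On a Hadamard manifold modelled on a Hilbert space, we prove that every pseudomonotone vector field on a nonempty bounded closed convex set has a Minty solution. Neither continuity nor a lower curvature bound is needed, and the point solves the variational inequality if the field is hemicontinuous. For strongly pseudomonotone fields the set may be unbounded and the Minty solution is unique. For locally bounded fields, this last result holds in every complete CAT(0) space. The modified projection method is more fragile. In infinite dimensional hyperbolic space, its subproblem is solvable for all closed convex sets containing the current point if and only if the step length is at most $\min_{r>0} r\cosh r/(\cosh r-1)\approx 2.609$.

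*Key words and phrases.* Variational inequalities, Hadamard manifolds, Pseudomonotone vector fields, Barycenters, Modified projection method.

## 1. Introduction

The classical existence theory of variational inequalities does not depend on the dimension. In a Hilbert space, a hemicontinuous monotone or pseudomonotone problem on a bounded closed convex set has a solution [6, 20], and strong pseudomonotonicity makes boundedness unnecessary [9]. The standard proof considers the half-spaces $\{z:\langle V(x),z-x\rangle\le 0\}$. Any finitely many of them meet inside the feasible set, and weak compactness gives a point common to all of them.

On Hadamard manifolds the subject began with Németh [16] and was extended to set-valued fields in [14, 15]. Nguyen, Thu and An [17] characterized the solvability of continuous pseudomonotone problems by coercivity conditions. They also proved unique solvability under strong pseudomonotonicity, and studied a modified projection method whose steps are themselves variational inequalities. These works assume finite dimension, and their existence proofs use compactness. However, natural Hadamard manifolds can be infinite dimensional, for example hyperbolic spaces and manifolds of positive operators [13]. This leads to the following question.

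*Do the existence theorems and the algorithm of [17] survive in infinite dimension, as their linear counterparts do?*

The linear proof does not transfer. The functions $z\mapsto\langle v,\exp_x^{-1}z\rangle$ are all affine only in the flat case [11], and the half-spaces they define can be nonconvex already in $\mathbb H^2\times\mathbb R$ [3, Example 4.11]. Thus results on equilibrium problems in Hadamard spaces that assume convexity or quasiconvexity in the second variable [4, 8] do not apply. The same obstacle appears in the study of resolvents of monotone fields [3]. Example 3.1 below shows that no choice of weak topology removes it.

In this paper, we first prove that the pseudomonotone existence theorems of [17] nevertheless hold in every dimension, with continuity weakened to hemicontinuity. The key fact is that if a finitely additive probability satisfies Minty's inequalities on average, then its barycenter satisfies them exactly. This also gives convexity of the solution set, and existence of resolvents for maximal monotone fields with closed convex domain. A second argument treats locally bounded strongly pseudomonotone fields on arbitrary Hadamard spaces. We then turn to the modified projection method. It is well defined for short steps when the curvature is bounded. In infinite dimensional hyperbolic space we find the exact admissible step length. Beyond it the next iterate may not exist, even when the field and the step size satisfy the hypotheses of [17, Theorem 4.1].

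## 2. Preliminaries

Except in Subsection 3.2, $M$ is a *Hadamard manifold of arbitrary dimension*. This means a connected, simply connected smooth manifold modelled on a real Hilbert space, with a complete smooth Riemannian metric of nonpositive sectional curvature that induces the given topology on each tangent space.

We use the following facts from [12, Chapters IX and XI]. Each $\exp_x:T_xM\to M$ is a diffeomorphism, $\exp_x^{-1}y$ is smooth in $(x,y)$, its norm is $d(x,y)$, and
$$\|\exp_x^{-1}y-\exp_x^{-1}z\|\le d(y,z).\tag{2.1}$$
Equivalently,
$$d^2(x,y)+d^2(x,z)-2\langle\exp_x^{-1}y,\exp_x^{-1}z\rangle\le d^2(y,z).\tag{2.2}$$
The unique geodesic $\gamma_{x,y}:[0,1]\to M$ from $x$ to $y$ satisfies
$$d^2(\gamma_{x,y}(t),z)\le(1-t)d^2(x,z)+td^2(y,z)-t(1-t)d^2(x,y).\tag{2.3}$$
Thus $M$ is a Hadamard space, that is, a complete CAT(0) space. In such spaces the distance between two geodesics is a convex function of the parameter, and projections onto closed convex sets are nonexpansive [2, Chapter II.2]. Parallel transport along $\gamma_{x,y}$ is denoted by $P_{y,x}$. Throughout, $X\subset M$ is nonempty, closed and convex.

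**Example 2.1.** Let $\mathcal H$ be a separable infinite dimensional Hilbert space. The hyperbolic space
$$\mathbb H=\{x=(h,\bar x)\in\mathbb R\times\mathcal H: h=\sqrt{1+\|\bar x\|^2}\},$$
with the metric $\|d\bar x\|^2-dh^2$, is a homogeneous Hadamard manifold of curvature $-1$. If $o=(1,0)$ and $r=d(o,x)$, then $h=\cosh r$. For $v\in T_o\mathbb H=\mathcal H$ and $D=d(x,y)$,
$$\exp_x^{-1}y=\frac{D}{\sinh D}\,(y-x\cosh D),\qquad P_{x,o}v=v+\frac{\langle v,\bar x\rangle}{1+h}(o+x).\tag{2.4}$$

The curvature of $M$ need not be bounded on bounded sets. The first variation formula is still uniform in the following sense.

**Lemma 2.1.** *Let $x\in M$, $w\in T_xM$ and $R>0$. There are $C,\delta>0$ such that*
$$d^2(\exp_xtw,z)\le d^2(x,z)-2t\langle w,\exp_x^{-1}z\rangle+Ct^2\tag{2.5}$$
*whenever $|t|\le\delta$ and $d(x,z)\le R$.*

*Proof.* The function $\psi(t,\zeta)=d^2(\exp_xtw,\exp_x\zeta)$ is smooth, and $\partial_t\psi(0,\zeta)=-2\langle w,\zeta\rangle$. By continuity, $\partial_t^2\psi$ is bounded near $(0,0)$. Hence, for some $\delta\in(0,R)$, inequality (2.5) holds with a constant $C_0$ when $|t|\le\delta$ and $d(x,z)\le\delta$.

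For $d(x,z)\le R$, put $\theta=\delta/R$ and $z'=\gamma_{x,z}(\theta)$. The triangle and Cauchy–Schwarz inequalities give
$$\begin{aligned}d^2(\exp_xtw,z)&\le\frac{d^2(\exp_xtw,z')}{\theta}+\frac{d^2(z',z)}{1-\theta}\\&\le\theta d^2(x,z)-2t\langle w,\exp_x^{-1}z\rangle+\frac{C_0t^2}{\theta}+(1-\theta)d^2(x,z).\end{aligned}$$
This is (2.5) with $C=C_0/\theta$. □

**Definition 2.1.** A *mean on $X$* is a linear functional $m$ on the bounded real functions on some nonempty bounded set $Z\subset X$, such that $\inf_Zf\le m(f)\le\sup_Zf$. We write $m(f)=\int f(z)\,dm(z)$.

Point evaluations $\delta_y$, limits along ultrafilters on $Z$, and convex combinations of means are means. The next construction is the usual center of mass [7, 19]. For ultrafilters it is a version of the asymptotic center [5].

**Lemma 2.2.** *Let $m$ be a mean on $X$ and $\varphi_m(x)=\int d^2(x,z)\,dm(z)$.*

(i) *The function $\varphi_m$ has a unique minimizer $b(m)$ on $M$, called the barycenter. It belongs to $X$, and*
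$$\varphi_m(x)\ge\varphi_m(b(m))+d^2(x,b(m)),\quad\forall x\in M.\tag{2.6}$$

(ii) *For means $m_1,\dots,m_n$, the map $\theta\mapsto b(\sum\theta_im_i)$ is continuous on the standard simplex $\Delta\subset\mathbb R^n$.*

(iii) *We have $\int\langle w,\exp_{b(m)}^{-1}z\rangle\,dm(z)=0$ for all $w\in T_{b(m)}M$.*

*Proof.* (i) The function $\varphi_m$ is continuous and nonnegative. By (2.3),
$$\varphi_m(\gamma_{x,y}(t))\le(1-t)\varphi_m(x)+t\varphi_m(y)-t(1-t)d^2(x,y).$$
Taking $t=1/2$ shows that minimizing sequences are Cauchy. Starting the geodesic at a minimizer and letting $t\downarrow0$ gives (2.6). Projection onto a closed convex set containing $Z$ does not increase $\varphi_m$, so $b(m)$ belongs to every such set.

(ii) Take a closed ball, of diameter $D$, containing the sets that carry the $m_i$. It contains the barycenters $b,b'$ associated with any $\theta,\theta'\in\Delta$. Applying (2.6) twice, we obtain
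$$2d^2(b,b')\le\sum_i(\theta_i-\theta_i')\big(\varphi_{m_i}(b')-\varphi_{m_i}(b)\big)\le D^2\sum_i|\theta_i-\theta_i'|.$$

(iii) Apply $m$ to (2.5) at $x=b(m)$, and let $t\to0$ from both sides. □

Parts (i) and (ii) hold, with the same proofs, in every Hadamard space. By the triangle inequality, the barycenter of $(1-t)\delta_x+t\delta_y$ is $\gamma_{x,y}(t)$.

**Definition 2.2.** A *set-valued vector field* $A$ on $X$ assigns a nonempty set $A(x)\subset T_xM$ to every $x\in X$. The conditions below are required for all $x,y\in X$, $u\in A(x)$ and $v\in A(y)$. The field is

(i) *monotone* if $\langle u,\exp_x^{-1}y\rangle+\langle v,\exp_y^{-1}x\rangle\le0$;

(ii) *pseudomonotone* if $\langle u,\exp_x^{-1}y\rangle\ge0$ implies $\langle v,\exp_y^{-1}x\rangle\le0$;

(iii) *strongly monotone*, or *strongly pseudomonotone*, with modulus $\mu>0$ if the final $0$ in (i), or in (ii), can be replaced by $-\mu d^2(x,y)$.

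A single-valued field $V$ is *hemicontinuous* if $\langle V(\gamma(t)),\gamma'(t)\rangle$ is continuous along every geodesic $\gamma$ in $X$. It is *$L$-Lipschitz* if $\|P_{y,x}V(x)-V(y)\|\le Ld(x,y)$ for all $x,y\in X$.

By (2.2), the field $x\mapsto-\exp_x^{-1}p$ is strongly monotone with modulus $1$ for every $p\in M$.

The problem $\mathrm{VIP}(V,X)$ asks for $c\in X$ such that
$$\langle V(c),\exp_c^{-1}y\rangle\ge0,\quad\forall y\in X.$$
A *Minty solution* for $A$ on $X$ is a point $c\in X$ such that
$$\langle v,\exp_y^{-1}c\rangle\le0,\quad\forall y\in X,\ v\in A(y).\tag{2.7}$$
If $V$ is pseudomonotone, every solution of $\mathrm{VIP}(V,X)$ is a Minty solution. The converse direction is Minty's classical argument.

**Lemma 2.3.** *Let $A$ be pseudomonotone, and let $c\in X$ satisfy (2.7) for all $y\in X$ near $c$. Then $c$ is a Minty solution on $X$. If $A=V$ is single-valued and hemicontinuous, $c$ solves $\mathrm{VIP}(V,X)$. If $A$ is strongly pseudomonotone with modulus $\mu$, then $c$ is the only Minty solution, and*
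$$\langle v,\exp_y^{-1}c\rangle\le-\mu d^2(y,c),\quad\forall y\in X,\ v\in A(y).\tag{2.8}$$

*Proof.* Fix $y\in X$ and $v\in A(y)$. Put $y_t=\gamma_{c,y}(t)$ and choose $u_t\in A(y_t)$. For small $t>0$, the hypothesis gives $\langle u_t,\gamma_{c,y}'(t)\rangle\ge0$. In the hemicontinuous case, letting $t\downarrow0$ shows that $c$ solves $\mathrm{VIP}(V,X)$.

In general, $\langle u_t,\exp_{y_t}^{-1}y\rangle\ge0$. Hence $\langle v,\exp_y^{-1}y_t\rangle$ is at most $0$, and at most $-\mu d^2(y,y_t)$ in the strong case. Letting $t\downarrow0$ gives (2.7) and (2.8). Finally, adding the inequalities (2.8) for two Minty solutions at their midpoint shows that they coincide. □

We also recall the Knaster–Kuratowski–Mazurkiewicz theorem.

**Theorem 2.1.** [10] *Let $K_1,\dots,K_n\subset\Delta$ be closed. If every $\theta\in\Delta$ belongs to some $K_i$ with $\theta_i>0$, then $\bigcap_iK_i\ne\emptyset$.*

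## 3. Existence results without compactness

### 3.1. Pseudomonotone fields on Hadamard manifolds

In a Hilbert space the following statement holds by linearity, for any field. Here it is pseudomonotonicity that takes the place of linearity.

**Proposition 3.1.** *Let $A$ be a pseudomonotone set-valued vector field on $X$, and let $m$ be a mean on $X$ such that*
$$\int\langle u,\exp_x^{-1}z\rangle\,dm(z)\le0,\quad\forall x\in X,\ u\in A(x).\tag{3.1}$$
*Then $b(m)$ is a Minty solution.*

*Proof.* Fix $y\in X$ and $v\in A(y)$. For $0<t<1$, let $b_t\in X$ be the barycenter of $(1-t)m+t\delta_y$, and choose $u_t\in A(b_t)$. Lemma 2.2(iii) gives
$$(1-t)\int\langle u_t,\exp_{b_t}^{-1}z\rangle\,dm(z)+t\langle u_t,\exp_{b_t}^{-1}y\rangle=0.$$
The first term is nonpositive by (3.1), so $\langle u_t,\exp_{b_t}^{-1}y\rangle\ge0$. Pseudomonotonicity yields $\langle v,\exp_y^{-1}b_t\rangle\le0$. By Lemma 2.2(ii), $d(b_t,b(m))\to0$ as $t\downarrow0$. Therefore $\langle v,\exp_y^{-1}b(m)\rangle\le0$. □

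We now prove the main existence theorem. Its first step transfers Theorem 2.1 to $M$ through a curved simplex, a familiar device (compare [1]).

**Theorem 3.1.** *Let $A$ be a pseudomonotone set-valued vector field on $X$. The set of Minty solutions is closed and convex. If $X$ is bounded, this set is nonempty.*

*Proof.* The set in question is the intersection of the closed sets
$$H(y,v)=\{z\in X:\langle v,\exp_y^{-1}z\rangle\le0\},\qquad y\in X,\ v\in A(y).$$
If $c,c'$ are Minty solutions, then $(1-t)\delta_c+t\delta_{c'}$ satisfies (3.1). By Proposition 3.1, $\gamma_{c,c'}(t)$ is a Minty solution. This proves convexity.

Let $y_i\in X$ and $v_i\in A(y_i)$ for $1\le i\le n$. Put $b_\theta=b(\sum\theta_i\delta_{y_i})$. The sets $K_i=\{\theta\in\Delta:b_\theta\in H(y_i,v_i)\}$ are closed. Given $\theta\in\Delta$ and $u\in A(b_\theta)$, Lemma 2.2(iii) gives
$$\sum_i\theta_i\langle u,\exp_{b_\theta}^{-1}y_i\rangle=0.$$
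Thus $\langle u,\exp_{b_\theta}^{-1}y_i\rangle\ge0$ for some $i$ with $\theta_i>0$. By pseudomonotonicity, $\theta\in K_i$. Theorem 2.1 now shows that the sets $H(y,v)$ have the finite intersection property.

Choose an ultrafilter on $X$ containing all these sets. If $X$ is bounded, the limit along this ultrafilter is a mean, and it satisfies (3.1). Its barycenter is a Minty solution by Proposition 3.1. □

**Remark 3.1.** By Lemma 2.3, the solution set of $\mathrm{VIP}(V,X)$ is convex whenever $V$ is hemicontinuous and pseudomonotone. In [17, Subsection 4.2], convexity is assumed in the definition of linear conditioning, and is quoted from [15] for monotone fields.

The next two theorems extend the pseudomonotone case of [17, Theorem 3.1], and [17, Theorem 3.2].

**Theorem 3.2.** *For a hemicontinuous pseudomonotone field $V$ on $X$, the following are equivalent.*

(a) *For some $x_0\in X$, the set $\{x\in X:\langle V(x),\exp_x^{-1}x_0\rangle>0\}$ is bounded.*

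(b) *For some bounded open convex set $\Omega$ and some $x_0\in X\cap\Omega$, we have $\langle V(x),\exp_x^{-1}x_0\rangle\le0$ on $X\cap\partial\Omega$.*

(c) *The problem $\mathrm{VIP}(V,X)$ is solvable.*

*Proof.* If $x_0$ is a solution, the set in (a) is empty. If (a) holds, a large ball about $x_0$ satisfies (b).

Assume (b). By Theorem 3.1 and Lemma 2.3, $\mathrm{VIP}(V,X\cap\overline\Omega)$ has a solution $c$. Fix $y\in X$. If $c\in\Omega$, an initial part of $\gamma_{c,y}$ lies in $X\cap\Omega$, so $\langle V(c),\exp_c^{-1}y\rangle\ge0$.

Suppose that $c\in\partial\Omega$. Choose $\varepsilon>0$ so small that $\xi=\exp_c^{-1}x_0+\varepsilon\exp_c^{-1}y$ satisfies $\exp_c\xi\in\Omega$. Let $b_t\in X$ be the barycenter of $c,x_0,y$ with weights proportional to $1,t,t\varepsilon$. As $t\downarrow0$, Lemma 2.2 gives $b_t\to c$ and
$$\xi_t:=t^{-1}\exp_c^{-1}b_t=P_{c,b_t}\big(\exp_{b_t}^{-1}x_0+\varepsilon\exp_{b_t}^{-1}y\big)\longrightarrow\xi.$$
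For small $t$ we have $\exp_c\xi_t\in\Omega$, and hence $b_t=\exp_ct\xi_t\in\overline\Omega$ by convexity. Thus $\langle V(c),\xi_t\rangle\ge0$. In the limit,
$$\varepsilon\langle V(c),\exp_c^{-1}y\rangle\ge-\langle V(c),\exp_c^{-1}x_0\rangle\ge0.$$
So $c$ solves $\mathrm{VIP}(V,X)$. □

**Theorem 3.3.** *Every strongly pseudomonotone set-valued vector field $A$ on $X$ has exactly one Minty solution. If $A=V$ is single-valued and hemicontinuous, this point is the unique solution of $\mathrm{VIP}(V,X)$.*

*Proof.* Let $\mu$ be the modulus. Fix $x_0\in X$, $v_0\in A(x_0)$ and $R>2\|v_0\|/\mu$. Theorem 3.1 gives a Minty solution $c$ on $X\cap\overline B(x_0,R)$. Let $y$ be the midpoint of $x_0$ and $c$, and let $u\in A(y)$. Then
$$\langle u,\exp_y^{-1}x_0\rangle=-\langle u,\exp_y^{-1}c\rangle\ge0.$$
Strong pseudomonotonicity gives $\mu d^2(x_0,y)\le\|v_0\|\,d(x_0,y)$, so $d(x_0,c)<R$. All assertions now follow from Lemma 2.3. □

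As an application we obtain a Minty surjectivity theorem. For full domain and finite dimension it is due to [14]; see [3] and [18, Section 4] for the problem in Hadamard spaces. A monotone field is *maximal* if no further tangent vector, at any point of $M$, can be added to its graph while preserving monotonicity.

**Corollary 3.1.** *Let $A$ be maximal monotone with nonempty closed convex domain $X$. For every $p\in M$ and $\lambda>0$, there is a unique $c\in X$ with $\exp_c^{-1}p\in\lambda A(c)$.*

*Proof.* The field $\lambda A(x)-\exp_x^{-1}p$ is strongly monotone, which gives uniqueness. Let $c$ be its Minty solution. Fix $y\in X$ and $v\in A(y)$, put $\gamma=\gamma_{c,y}$, and choose $u_t\in A(\gamma(t))$ for $0<t<1$. Minty's inequality and monotonicity give
$$\langle\exp_{\gamma(t)}^{-1}p,\gamma'(t)\rangle\le\lambda\langle u_t,\gamma'(t)\rangle\le-\lambda\langle v,\exp_y^{-1}c\rangle.$$
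Letting $t\downarrow0$, we get $\langle\lambda^{-1}\exp_c^{-1}p,\exp_c^{-1}y\rangle+\langle v,\exp_y^{-1}c\rangle\le0$. Maximality yields $\lambda^{-1}\exp_c^{-1}p\in A(c)$. □

The following example shows that weak compactness cannot replace Proposition 3.1.

**Example 3.1.** Let $M=\mathbb H\times\mathbb R$, $c=(o,0)$ and $X=\overline B(c,1)$. For an orthonormal sequence $\{e_n\}\subset\mathcal H$, put $z_n=(\exp_oe_n,0)\in X$. Let $x=(q,s)$, $r=d(o,q)$ and $\cosh D=\cosh r\cosh1$. By (2.4), $\exp_x^{-1}z_n$ converges weakly in $T_xM$ to
$$\xi(x)=\Big(\frac{D\coth D}{r\coth r}\exp_q^{-1}o,\,-s\Big),$$
where $r\coth r=1$ at $r=0$.

Consider all sets $H(x,v)$ with $x\in X$ and $\langle v,\xi(x)\rangle<0$. Each contains $z_n$ for large $n$, so they have the finite intersection property. Suppose that $z$ belongs to all of them. Then $\exp_x^{-1}z$ is a nonnegative multiple of $\xi(x)$ for every $x\in X\setminus\{c\}$. Taking $x=(o,s)$ with small $s$ of both signs forces $z=c$. But $D\coth D>r\coth r$, so $\exp_x^{-1}c=(\exp_q^{-1}o,-s)$ is not parallel to $\xi(x)$ when $q\ne o$ and $s\ne0$.

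The intersection is therefore empty. Hence there is no compact topology on $X$ in which all half-spaces $H(x,v)$ are closed.

### 3.2. Strongly pseudomonotone fields on Hadamard spaces

In this subsection $M$ is any Hadamard space, so Lemma 2.1 is not available. Let $T_xM$ be the completed tangent cone, with $\langle u,w\rangle=\|u\|\|w\|\cos\angle(u,w)$, and let $\exp_x^{-1}y$ be the initial velocity of $\gamma_{x,y}$ [2, Chapter II.3]. Tangent vectors need not have opposites. We therefore start from a field $W(x)\in T_xM$, which plays the role of $-V$, and put
$$F(x,y)=-\langle W(x),\exp_x^{-1}y\rangle,\qquad x,y\in X.$$
This function has three properties.

(F1) $F(x,\gamma_{x,y}(t))=tF(x,y)$ for $0\le t\le1$.

(F2) $|F(x,y)-F(x,z)|\le\|W(x)\|\,d(y,z)$.

(F3) $\int F(b(m),z)\,dm(z)\ge0$ for every finitely supported probability $m$ on $X$.

Property (F1) is immediate. Property (F2) holds because $\exp_x^{-1}$ is nonexpansive and $\langle w,\cdot\rangle$ is $\|w\|$-Lipschitz. For (F3), the first variation formula [2, Corollary II.3.6] at the minimizer $b=b(m)$ gives $\int\langle w,\exp_b^{-1}z\rangle\,dm(z)\le0$ for $w=\exp_b^{-1}y$, $y\in M$. Nonnegative multiples of these vectors are dense in $T_bM$.

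The proof of the next theorem uses nearly maximal variances, an idea familiar from Banach–Saks type theorems (compare [21]).

**Theorem 3.4.** *Let $X$ be a nonempty closed convex subset of a Hadamard space. Assume that $\|W\|$ is bounded near each point of $X$ and that, for some $\mu>0$,*
$$F(x,y)\ge0\ \Longrightarrow\ F(y,x)\le-\mu d^2(x,y),\quad\forall x,y\in X.\tag{3.2}$$
*Then there is exactly one $x^*\in X$ such that $F(y,x^*)\le0$ for all $y\in X$. If each function $t\mapsto F(\gamma_{x,y}(t),y)$ is upper semicontinuous at $0$, then $x^*$ is also the unique point such that $F(x^*,y)\ge0$ for all $y\in X$.*

*Proof.* For $y\in X$, let $G(y)$ be the closure of $\{z\in X:F(z,y)\ge0\}$. By (3.2) and (F2),
$$z\in G(y)\ \Longrightarrow\ F(y,z)\le0\ \text{ and }\ d(y,z)\le\|W(y)\|/\mu.\tag{3.3}$$
As in Theorem 3.1, property (F3) and Theorem 2.1 show that $G_E=\bigcap_{y\in E}G(y)$ is nonempty for every nonempty finite $E\subset X$.

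Put $\operatorname{Var}(m)=\varphi_m(b(m))$. Inequality (2.6) implies
$$\operatorname{Var}\Big(\frac{m+m'}2\Big)\ge\frac{\operatorname{Var}(m)+\operatorname{Var}(m')}2+\frac14d^2(b(m),b(m')).\tag{3.4}$$
Let $s(E)<\infty$ be the supremum of the variances of finitely supported probabilities on $G_E$, and let $s_*=\inf_Es(E)$. Choose increasing finite sets $E_n$ with $s(E_n)\to s_*$, and finitely supported probabilities $m_n$ on $G_{E_n}$ with $\operatorname{Var}(m_n)\to s_*$. By (3.4), the sequence $b(m_n)$ is Cauchy. Call its limit $c$. Next choose finitely supported probabilities $m_n'$ on $G_{E_n\cup\{c\}}$ with $\operatorname{Var}(m_n')\to s_*$. Applying (3.4) to $m_n$ and $m_n'$, we find that $b(m_n')\to c$.

We claim that there are $\varepsilon,C>0$ such that
$$F(x,z)\le-\mu\varepsilon\,d^2(x,z)+C\sqrt{d(x,c)}\tag{3.5}$$
for all $z\in G(c)$ and all $x\in X$ near $c$. Let $\|W\|\le N$ on a ball of $X$ about $c$. Since $G(c)$ is bounded, we can fix $\varepsilon\in(0,1)$ such that $p=\gamma_{c,z}(\varepsilon)$ lies in this ball for every $z\in G(c)$. Let $x$ lie in the same ball, with $\eta=d(x,c)\le1$. By (F2), it suffices to treat points $z$ with $F(z,c)\ge0$.

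By (F1), $F(z,p)\ge0$. Hence $F(p,z)\le-\mu(1-\varepsilon)^2d^2(c,z)$. Applying (F3) to $(1-\varepsilon)\delta_c+\varepsilon\delta_z$ gives
$$F(p,c)\ge\mu\varepsilon(1-\varepsilon)d^2(c,z).$$
If the right side is less than $N\eta$, then $d(x,z)=O(\sqrt\eta)$, and (3.5) follows from $F(x,z)\le Nd(x,z)$. Otherwise, (F2) gives $F(p,x)\ge0$, and so $F(x,p)\le-\mu d^2(x,p)$. The point $p'=\gamma_{x,z}(\varepsilon)$ satisfies $d(p,p')\le\eta$. Therefore
$$\varepsilon F(x,z)=F(x,p')\le-\mu d^2(x,p)+N\eta\le-\mu\varepsilon^2d^2(x,z)+O(\eta).$$
The implied constants do not depend on $x$ or $z$, because $G(c)$ is bounded. This proves (3.5).

Take $x=b(m_n')$ in (3.5), integrate against $m_n'$, and use (F3). In the limit we get $0\le-\mu\varepsilon s_*$, so $s_*=0$. Two-point probabilities show that $\operatorname{diam}G_{E_n}\le2\sqrt{s(E_n)}\to0$. Thus the nested closed sets $G_{E_n}$ shrink to a point $x^*$. Every $G(y)$ is closed and meets all of them, so it contains $x^*$. By (3.3), $F(y,x^*)\le0$ for all $y\in X$.

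Finally, let $x^*$ be any point with this property. For $0<t<1$, (F3) gives $F(\gamma_{x^*,y}(t),y)\ge0$. Using (3.2) and letting $t\downarrow0$, we obtain $F(y,x^*)\le-\mu d^2(y,x^*)$. Applying this and (F3) at the midpoint of two such points proves uniqueness. Under the semicontinuity assumption, letting $t\downarrow0$ also gives $F(x^*,y)\ge0$. Any point satisfying these last inequalities equals $x^*$, by (3.2) and uniqueness. □

We do not know whether Theorem 3.1 holds in every Hadamard space.

## 4. Modified projection method: solvability and linear convergence

We return to a Hadamard manifold of arbitrary dimension. For $p\in M$ and $v\in T_pM$, put
$$S_{p,v}(x)=P_{x,p}v-\exp_x^{-1}p.$$

**Algorithm 4.1.** [17] Choose $x_0\in X$ and step sizes $\lambda_k>0$. Given $x_k$, let $x_{k+1}$ solve $\mathrm{VIP}(S_{p,v},X)$ with $p=x_k$ and $v=\lambda_kV(x_k)$.

We call $\|v\|$ the *step length*. Note that
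$$\langle S_{p,v}(x),\exp_x^{-1}p\rangle\le\|v\|\,d(x,p)-d^2(x,p).\tag{4.1}$$
Thus, for $p\in X$, the subproblem satisfies condition (a) of Theorem 3.2, and all its solutions lie in $\overline B(p,\|v\|)$. In finite dimension, condition (a) and continuity already guarantee a solution [17, Theorem 3.1].

### 4.1. Short steps under a curvature bound

**Lemma 4.1.** *Assume that the curvature tensor satisfies $\|R(\xi,\eta)\zeta\|\le\kappa\|\xi\|\|\eta\|\|\zeta\|$ on $M$. If $p\in X$ and $\kappa\|v\|^2<2$, then $\mathrm{VIP}(S_{p,v},X)$ has a unique solution.*

*Proof.* Choose $r>\|v\|$ with $\kappa r\|v\|<2$. Let $x(s)$ be a unit speed geodesic in $\overline B(p,r)$. Put $\Gamma(t,s)=\gamma_{p,x(s)}(t)$ and $U(t,s)=P_{\Gamma(t,s),p}v$. Then $\nabla_tU=0$ and $\nabla_sU(0,s)=0$. Also $\|\partial_t\Gamma\|\le r$, and $\|\partial_s\Gamma\|\le t$ by convexity of the distance. Commuting the covariant derivatives gives
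$$\|\nabla_sU(1,s)\|\le\int_0^1\|R(\partial_t\Gamma,\partial_s\Gamma)U\|\,dt\le\tfrac12\kappa r\|v\|<1.$$
Since $-\exp_x^{-1}p$ has modulus $1$, the field $S_{p,v}$ is strongly monotone on $\overline B(p,r)$. Theorem 3.3 gives a unique solution on $X\cap\overline B(p,r)$. By (4.1), it lies in the open ball, and so it solves the problem on $X$. Every solution on $X$ lies in this ball, which proves uniqueness. □

**Theorem 4.1.** *Assume the curvature bound of Lemma 4.1. Let $V$ be $L$-Lipschitz and strongly pseudomonotone with modulus $\mu$. Put $G=(1+2L/\mu)\|V(x_0)\|$, and let $\lambda_k=\lambda$, where*
$$0<\lambda<2\mu/L^2,\qquad\kappa\lambda^2G^2<2.$$
*Then Algorithm 4.1 generates a unique sequence. It converges linearly to the solution $x^*$ of $\mathrm{VIP}(V,X)$, with*
$$(1+2\lambda\mu-\lambda^2L^2)\,d^2(x_{k+1},x^*)\le d^2(x_k,x^*).\tag{4.2}$$

*Proof.* The solution exists by Theorem 3.3, and $d(x_0,x^*)\le\|V(x_0)\|/\mu$ by (2.8). Suppose that $x_k$ is defined and $d(x_k,x^*)\le d(x_0,x^*)$. Then $\|V(x_k)\|\le G$, so Lemma 4.1 gives a unique $x_{k+1}$.

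The rest is the computation of [17, Lemma 4.2]. Put $a=d(x_k,x_{k+1})$ and $b=d(x_{k+1},x^*)$. By (2.2), the definition of the step, (2.8) and the Lipschitz condition,
$$a^2+b^2-d^2(x_k,x^*)\le2\lambda\langle P_{x_{k+1},x_k}V(x_k),\exp_{x_{k+1}}^{-1}x^*\rangle\le-2\lambda\mu b^2+2\lambda Lab.$$
Since $2\lambda Lab\le a^2+\lambda^2L^2b^2$, this gives (4.2) and completes the induction. □

### 4.2. The exact step length in hyperbolic space

Some restriction on the step length is necessary in infinite dimension. Define
$$\rho=\min_{r>0}\frac{r\coth r}{\tanh(r/2)}=\min_{r>0}\frac{r\cosh r}{\cosh r-1}\approx2.609.$$

**Theorem 4.2.** *Let $\mathbb H$ be as in Example 2.1, and let $p\in\mathbb H$ and $v\in T_p\mathbb H$.*

(i) *If $\|v\|\le\rho$, then $\mathrm{VIP}(S_{p,v},X)$ has exactly one solution for every closed convex set $X$ containing $p$.*

(ii) *If $\|v\|>\rho$, there is a bounded closed convex set $X$ containing $p$ for which $\mathrm{VIP}(S_{p,v},X)$ has no solution. Moreover, $X$ can be chosen to carry a smooth $L$-Lipschitz field $V$, strongly monotone with modulus $\mu$, such that $V(p)=v$ and $1<2\mu/L^2$. Thus Algorithm 4.1 with $x_0=p$ and $\lambda_0=1$ has no first step.*

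*Proof.* We may take $p=o$. Write $S=S_{o,v}$, $a=\|v\|$, $\ell(x)=\langle v,\bar x\rangle$ and $r=d(o,x)$. By (2.4),
$$\langle S,\cdot\rangle=d\ell-\frac{\ell}{1+h}\,dh+r\,dr.\tag{4.3}$$
Both parts depend on the function
$$\beta=\frac{\ell}{1+h}+r\coth r\ \ge\ r\coth r-a\tanh(r/2).\tag{4.4}$$
For $a,r>0$, equality holds exactly when $\bar x$ is a negative multiple of $v$.

(i) Let $\gamma:\mathbb R\to\mathbb H$ be a unit speed geodesic. Put $g=\langle S(\gamma),\gamma'\rangle=f+rr'$, where $f=\ell'-\ell h'/(1+h)$. Along $\gamma$ we have $\ell''=\ell$ and $h''=h$. Hence
$$f'=\frac{\ell-fh'}{1+h},\qquad(rr')'=r'^2+(1-r'^2)\,r\coth r.$$
At a zero of $g$ we have $f=-rr'$. Using $\coth r-\tanh(r/2)=1/\sinh r$, we obtain there
$$g'=\beta+r'^2\Big(1-\frac r{\sinh r}\Big),\tag{4.5}$$
with $g'=1$ if $r=0$. The function $g$ is real analytic, and $g(t)\to\pm\infty$ as $t\to\pm\infty$. If $a<\rho$, then $g'>0$ at every zero. So $g$ has exactly one zero, and is negative before it and positive after it.

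The same conclusion holds when $a=\rho$. Indeed, at a zero with $g'=0$, relations (4.4) and (4.5) force $r'=0$ and $\bar x\in\mathbb Rv\setminus\{0\}$. Then $\gamma'=(0,\zeta)$ with $\zeta\perp v$. Reflection in $\zeta^\perp$ preserves $S$ and reverses $\gamma$, so $g$ is odd about this zero. Thus every zero of $g$ is an isolated sign change. A change from positive to negative would persist after slightly shortening $v$, which we have excluded.

It follows that, for $x\ne y$,
$$\langle S(x),\exp_x^{-1}y\rangle\ge0\ \Longrightarrow\ \langle S(y),\exp_y^{-1}x\rangle<0.$$
This gives uniqueness. Existence follows from (4.1) and Theorem 3.2.

(ii) Choose $r_0>0$ with $r_0\coth r_0<a\tanh(r_0/2)$. In particular, $r_0<a$. Put $e=-v/a$ and $s_0=\tanh r_0$. We use the Klein coordinates
$$\bar x/h=se+y,\qquad y\perp e,\quad s^2+\|y\|^2<1,$$
in which geodesics are straight segments. Since $\ell=-ahs$ and $dh=h^3(s\,ds+\langle y,dy\rangle)$, formula (4.3) becomes
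$$h^{-2}\langle S,\cdot\rangle=-\alpha\,ds+\beta\langle y,dy\rangle,\qquad\alpha=\frac ah-\beta s.\tag{4.6}$$

The coefficients $\alpha$ and $\beta$ are continuous functions of $(s,\|y\|)$. On the segment $y=0$, $0\le s\le s_0$, we have $\alpha=a-r>0$. At its endpoint $s=s_0$ we have $\beta<0$. Hence there are $T>0$ and $\delta_0\in(0,s_0)$, with $s_0^2+\delta_0^2<1$, such that for $\|y\|\le\delta_0$,
$$|\beta|<T\alpha\ \text{ if }0\le s\le s_0,\qquad\beta<0\ \text{ if }s_0-\delta_0\le s\le s_0.\tag{4.7}$$

Identify $e^\perp$ with $L^2(0,T)$, and let $(By)(\tau)=\tau y(\tau)$. Take $0<\delta\le\delta_0$ with $2T\delta^2\le\delta_0$. Let $y_0$ be the positive constant function of norm $\delta/2$. Define
$$q(y)=\tfrac12\langle B(y-y_0),y-y_0\rangle,\qquad X=\{(s,y):\|y\|\le\delta,\ 0\le s\le s_0-q(y)\}.$$
The function $q$ is convex, and $0\le q(y)\le\delta_0$ for $\|y\|\le\delta$. So $X$ is bounded, closed and convex, and it contains $o$.

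Suppose that $(s,y)$ solves $\mathrm{VIP}(S,X)$. With $\alpha,\beta$ evaluated at this point, (4.6) gives
$$-\alpha(s'-s)+\beta\langle y,y'-y\rangle\ge0,\quad\forall(s',y')\in X.$$
Since $\alpha>0$, we must have $s=s_0-q(y)$. Then $\beta<0$ by (4.7). Taking $s'=s_0-q(y')$, we see that $y$ minimizes $\alpha q(y')+\beta\langle y,y'\rangle$ over $\|y'\|\le\delta$. Therefore
$$\alpha B(y-y_0)+(\beta+\nu)y=0,$$
where $\nu\ge0$, and $\nu=0$ if $\|y\|<\delta$. Put $\sigma=-(\beta+\nu)/\alpha$. Then $\sigma<T$ and
$$y(\tau)=\frac{\tau}{\tau-\sigma}\,y_0\quad\text{for almost every }\tau\in(0,T).$$
If $\sigma>0$, this function is not square integrable. If $\sigma\le0$, then $\|y\|\le\|y_0\|<\delta$, so $\nu=0$ and $\sigma=-\beta/\alpha>0$. Both cases are impossible, so there is no solution.

It remains to construct $V$. Put $h_1=\langle e,\bar x\rangle$, and let $K$ be the vector field dual to $h\,dh_1-h_1\,dh$. Then $K(o)=e$. The Hessians of $h$ and $h_1$ are $h$ and $h_1$ times the metric, so $\nabla K$ corresponds to the skew form $dh\otimes dh_1-dh_1\otimes dh$. From
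$$\|dh\|^2=h^2-1,\qquad\|dh_1\|^2=h_1^2+1,\qquad\langle dh,dh_1\rangle=hh_1,$$
its operator norm is $(h^2-h_1^2-1)^{1/2}=h\|y\|$. Set
$$V(x)=-aK(x)-\delta\exp_x^{-1}o.$$
Then $V(o)=v$. Since $\nabla K$ is skew, $V$ is strongly monotone with modulus $\mu=\delta$. On $X$,
$$\|\nabla V\|\le\delta(ah+r\coth r)\le C\delta,$$
with $C$ independent of $\delta$. Thus $V$ is Lipschitz with $L=C\delta$, and $2\mu/L^2=2/(C^2\delta)>1$ when $\delta$ is small. □

**Remark 4.1.** The proof of [17, Lemma 4.1] asserts that $S_{p,v}$ is always strongly monotone. This fails already in the hyperbolic plane. For $\|v\|>\rho$, formula (4.5) gives $g'<0$ on the geodesic that crosses the axis $y=0$ orthogonally at $s=s_0$. In finite dimension the steps still exist by (4.1), and the estimate (4.2) holds for any choice of them. The nonexistence in Theorem 4.2(ii) is specific to infinite dimension.
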